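# FAIRLY EXPLAINING MONOTONIC MODELS BEYOND CHAINS: A DICHOTOMY FOR ORDERS OF BOUNDED HEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $n$ features are totally ordered by importance, the monotonic Shapley value explains a prediction fairly with $n+1$ model evaluations. Domain knowledge usually supplies only a partial order. We study the number of evaluations that any exact, deterministic method with the same axioms then needs. For count features, we prove a dichotomy for every class of orders that has bounded height and is closed under deleting features. If the 2-connected blocks of the rooted Hasse diagrams have bounded size, the number is polynomial in the total count. Otherwise it reaches $2^{\Omega(n^{1/3})}$. Without any restriction on height, we prove a general lower bound and construct a new value that explains cyclic blocks with polynomially many evaluations. For real features, finitely many evaluations suffice at every explicand exactly when the diagram is a tree.

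## 1 INTRODUCTION

Machine learning models in lending and other regulated sectors are often built to obey domain knowledge. A late payment should raise the predicted risk, and a long delay should raise it at least as much as a short one. An explanation that reverses this ranking misleads the customer even when the model is sound.

The paper *Fairly Explaining Monotonic Models: A New Shapley Value* (Anonymous, n.d.) shows that the baseline Shapley value can make such reversals. It proposes the monotonic Shapley value (MShap) for features that form a chain, and suggests that richer structures can be treated when needed. Such structures arise immediately. Late payments are ranked both by duration and by type of account, and offenses may be ranked in tiers.

This leads to our question: **For which partial orders can a fair explanation be computed from few model evaluations?** The axioms leave many methods available, so the cost of any one formula does not answer it.

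We find that the answer is governed by the blocks of the Hasse diagram. Unordered features and totally ordered features are both cheap, but many orders between these extremes make *every* exact, deterministic fair method expensive. Our main result, Theorem 3.3, separates the two behaviors for count features and deletion-closed classes of bounded height. It follows from a lower bound for arbitrary blocks and a construction for arbitrary orders. For blocks that are rankings with ties, we also determine the exponent up to a factor of two when every count is one.

**Related Work.** Pairwise monotonicity is studied by Gupta et al. (2020) and Chen & Ye (2023). The average monotonicity axioms appear in Chen (2023) and Anonymous (n.d.). Integrated Gradients (Sundararajan et al., 2017) satisfies them, but requires an integral over a continuous model. Its counterpart for counts, the discrete Aumann–Shapley method (Moulin, 1995; Sprumont, 2005), uses a grid of exponential size in $n$; see also Belahcen & Mussard (2026). Uribarri & Matakos (2026) prove evaluation lower bounds for the Shapley value itself. Precedence values (Faigle & Kern, 1992; Lee et al., 2026) use a partial order to restrict the arrival of players, whereas ours constrains their per-unit attributions.

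We borrow several tools. The flow representation of cost sharing is due to Wang (1999) and Moulin & Vohra (2003). The divisibility conditions in Section 4 have the form introduced by Goresky et al. (1998). Our cycle construction uses systematic rounding (Madow, 1949), and our argument for real features adapts that of Dehn (1903).

## 2 PRELIMINARIES

### 2.1 ATTRIBUTION

Except in Theorem 3.6, features are counts and a model is a function $f:\mathbb N^n\to\mathbb R$, where $\mathbb N=\{0,1,\dots\}$. The baseline is $\mathbf 0$, the explicand $\mathbf x$ has positive entries, and $N=\sum_v x_v$. A method returns attributions $A_v(f)$, and we write
$$p_v(f)=A_v(f)/x_v$$
for the attribution per unit. Features with $x_v=0$ are deleted beforehand, as the dummy axiom of Anonymous (n.d.) requires.

### 2.2 MONOTONICITY FOR A PARTIAL ORDER

Let $P$ be a partial order on the features, where $u\succ v$ means that $u$ is more important than $v$. Its *height* is the largest number of features in a chain. We add a *root* $0$ below all features, and set $\mathbf e_0=\mathbf 0$ and $p_0=0$.

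**Definition 2.1.** A model is *$P$-monotonic* if $f(\mathbf y+\mathbf e_u)\ge f(\mathbf y+\mathbf e_v)$ for all $\mathbf y$ and all $u\succ v$.

For $v=0$ this is individual monotonicity. Otherwise it is strong pairwise monotonicity.

### 2.3 AXIOMS

A method defined on $P$-monotonic models is *fair* if it has the following properties, all of which MShap has on a chain.

- **Completeness:** $\sum_v A_v(f)=f(\mathbf x)-f(\mathbf 0)$.
- **Linearity:** $A(af+bg)=aA(f)+bA(g)$ for $a,b\ge0$.
- **Average monotonicity, individual and strong pairwise:** $p_u(f)\ge p_v(f)$ whenever $u\succ v$.
- **Dummy(b) and Symmetry(b):** if $u\succ v$ and $f(\mathbf y+\mathbf e_u)=f(\mathbf y+\mathbf e_v)$ for all $\mathbf y$, then $p_u(f)=p_v(f)$.

The last two items include $v=0$. No symmetry is required between incomparable features.

**Definition 2.2.** The *cost* $Q(P,\mathbf x)$ is the least worst-case number of evaluations of $f$ with which a deterministic algorithm computes some fair method at $\mathbf x$ exactly. The algorithm knows $P$ and may choose its evaluation points adaptively, anywhere in $\mathbb N^n$.

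## 3 THE COST OF FAIR EXPLANATIONS

### 3.1 BLOCKS

The *diagram* of $P$ is the undirected Hasse diagram of $P\cup\{0\}$. Its *blocks* are its bridges and its maximal 2-connected subgraphs. Each block has a unique vertex $r$ nearest to $0$. The other vertices are the *features of the block*, and their number is its *size*. Every feature is a feature of exactly one block.

In a 2-connected block, a *run* is a maximal path of features having degree two in that block.

**Definition 3.1.** The *reduced size* $\beta$ of a 2-connected block is the number of its runs plus the number of its features of degree at least three in the block.

**Lemma 3.2.** *The restriction of $P$ to the features of a block has that block as its diagram, with $r$ as root. If $P$ has height $h$, a 2-connected block of size $b$ has $\beta\ge b/(2h)$.*

### 3.2 MAIN RESULTS

A class of orders is *hereditary* if it is closed under deleting features. This closure arises whenever explicands can have zero entries. A class is *tractable* if one polynomial in $N$ bounds $Q(P,\mathbf x)$ for all its members and all explicands. All proofs are in the appendix.

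**Theorem 3.3 (Dichotomy).** *A hereditary class of bounded height is tractable if and only if its blocks have bounded size. If they do not, it contains orders with arbitrarily large $n$ for which*
$$Q(P,\mathbf 1)\ge 2^{n^{1/3}/22}.$$

The two halves extend to unbounded height as follows.

**Theorem 3.4 (Lower bound).** *If the diagram of $P$ is 2-connected with reduced size $\beta$, then*
$$Q(P,\mathbf 1)\ge 2^{\beta^{1/3}/15}.$$
*Every hereditary class whose blocks have unbounded reduced size contains orders with arbitrarily large $n$ and $Q(P,\mathbf 1)\ge2^{n^{1/3}/22}$.*

**Theorem 3.5 (Upper bound).** *If every block is a cycle or has size at most $b$, then*
$$Q(P,\mathbf x)\le n^2N+n(N+1)^b.$$
*If the diagram is a tree, then $Q(P,\mathbf x)\le n+1$.*

For real features, take models on $[0,\infty)^n$ and allow increments of every positive length in Section 2. Here a single cycle is already an obstruction.

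**Theorem 3.6 (Real features).** *If the diagram is a tree, a fair method can be computed with $n+1$ evaluations at every positive real $\mathbf x$. Otherwise, for almost every such $\mathbf x$, no deterministic algorithm computes a fair method exactly with finitely many evaluations.*

## 4 FAIR VALUES FOR PARTIAL ORDERS

### 4.1 CERTIFICATES

We encode the evaluation $f(\mathbf y)$ by the monomial $z^{\mathbf y}=\prod_v z_v^{y_v}$, and put $z_0=1$. A polynomial then represents a finite linear combination of evaluations. We call it *nonnegative* if all its coefficients are nonnegative.

**Definition 4.1.** A *certificate* for a connected rooted graph and an explicand $\mathbf x$ is a family of polynomials $p_v$, with $p_0=0$, such that
$$p_u-p_v=(z_u-z_v)\,\nu_{uv}\quad\text{for every edge }uv,\tag{1}$$
where each $\nu_{uv}$ is a nonnegative polynomial, and
$$\sum_v x_vp_v=z^{\mathbf x}-1.\tag{2}$$
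Its *size* is the number of monomials that occur in at least one $p_v$.

**Lemma 4.2.** *$Q(P,\mathbf x)$ is the least size of a certificate for the diagram of $P$.*

Condition (1) is unchanged when $u$ and $v$ are exchanged. Thus the cost depends on $P$ only through its undirected rooted diagram.

### 4.2 A VALUE FOR CYCLES

Consider the cycle $0,1,\dots,m,0$ with $m\ge2$ and counts $X_1,\dots,X_m$. Put $L_k=\sum_{v>k}X_v$ for $0\le k\le m$. Round the point $t\mathbf X$ by
$$y_v(t,U)=\lfloor tL_{v-1}+U\rfloor-\lfloor tL_v+U\rfloor,\qquad U\in\mathbb R/\mathbb Z.$$
As $U$ goes around the circle, the $k$th floor jumps once and moves one unit from vertex $k$ to the next vertex. For all but finitely many $t\in[0,1]$, these jumps occur at distinct places. Let $D_k(t)$ be the change in $z^{\mathbf y(t,U)}$ at the $k$th jump.

**Definition 4.3 (Cycle value).** The per-unit attributions are
$$p_v=\int_0^1\sum_{k<v}D_k(t)\,dt.\tag{3}$$

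**Lemma 4.4.** *Formula (3) is a certificate of size at most $m^2L_0$. Its exponents lie in $[\mathbf 0,\mathbf X]$.*

### 4.3 A TWO-STEP CONSTRUCTION

The *load* $X_v$ of a feature is $x_v$ plus the counts of all features that $v$ separates from $0$.

**First step.** For each block, choose a certificate $q$ for the loads of its features, treating $r$ as the root. For a bridge use $q_v=(z_v^{X_v}-1)/X_v$. For a cycle use (3). For any other block use the discrete Aumann–Shapley formula
$$q_v=\int_0^1\frac{z_v-1}{1-t+tz_v}\prod_u(1-t+tz_u)^{X_u}\,dt.\tag{4}$$

**Second step.** Start at $\mathbf y=\mathbf 0$ and process the blocks outward from $0$. For the features $v$ of a block with root $r$, set
$$p_v=p_r+z^{\mathbf y}\,q_v\big((z_u/z_r)_u\big).\tag{5}$$
Then replace $\mathbf y$ by $\mathbf y+\sum_v X_v(\mathbf e_v-\mathbf e_r)$.

**Lemma 4.5.** *Formula (5) is a certificate whose size is at most the sum of the sizes of the block certificates.*

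On a chain, this construction gives MShap.

## 5 THREE OBSTRUCTIONS

Let $G$ be a connected rooted graph with a certificate of size $Q$ at $\mathbf x=\mathbf 1$. Each of the following structures forces $Q$ to be large.

**Lemma 5.1 (Cones).** *Let $B$ be a connected set of features such that $G-B$ is connected and every vertex of $B$ has a neighbor outside $B$. Then $Q\ge2^{|B|}$.*

**Lemma 5.2 (Fans).** *Let $G$ be 2-connected, and let $B$ be a path of features such that $G-B$ is connected. If at least $2k(k+1)$ vertices of $B$, including both ends, have a neighbor outside $B$, then $Q\ge2^k$.*

**Lemma 5.3 (Ears).** *Let $H$ be a 2-connected subgraph containing the root. Suppose the remaining vertices are partitioned into $q$ paths, each joined at its ends to two distinct vertices of $H$. A path may be a single vertex. Then $Q\ge2^{\lfloor q/4\rfloor}$.*

For cones, we show that the axioms force the Shapley value on $B$. For fans and ears, we instead use the nonnegativity in (1) to show that each evaluation forces further ones. Theorem 3.4 follows because a block of large reduced size has either a long fan or many ears.

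## 6 ANALYTICAL EXAMPLES

**Example 6.1 (Two types of account).** Count late payments in $m$ bands of duration, separately for cards and mortgages. Longer delays rank higher, and a mortgage ranks above a card in the same band. The mortgage features satisfy Lemma 5.1, so $Q(P,\mathbf 1)\ge2^m=2^{n/2}$. Without the comparison between account types, $n+1$ evaluations suffice.

**Example 6.2 (Rankings with ties).** Arrange the features in tiers. Each feature ranks above all features in lower tiers, and features within a tier are incomparable. If the diagram is 2-connected, there are at least two tiers, and every tier except the top has at least two features. Remove one feature from each tier except the top. The remaining features satisfy Lemma 5.1, so with (4) we obtain
$$2^{n/2}\le Q(P,\mathbf 1)\le2^n.$$

**Example 6.3 (A fence).** For $a_1\prec b_1\succ a_2\prec\cdots\succ a_s$, every $a_i$ is adjacent to the root. Lemma 5.2 gives $Q(P,\mathbf 1)\ge2^{\Omega(\sqrt n)}$, although each feature is comparable to at most two others.

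**Example 6.4 (Two chains below one event).** Rank bankruptcy above two unrelated chains of late payments. The diagram is a cycle, so $n^2N$ evaluations suffice, whereas (4) uses at least $2^n$. Hence the height assumption in Theorem 3.3 cannot be dropped.

## 7 CONCLUSION AND DISCUSSION

For count features, MShap has a fair extension to every partial order, but its low cost does not always extend. In hereditary classes of bounded height, polynomial cost is equivalent to bounded block size. Our lower bounds concern exact deterministic computation and do not exclude approximation by sampling. Our constructions are not claimed to satisfy demand monotonicity or symmetry between incomparable features.

For unbounded height the classification is incomplete. Bounded reduced size is necessary for a hereditary class to be tractable, but we have not proved that it is sufficient. The first open case is three long chains below a common top feature.

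## REFERENCES

- Anonymous. Fairly explaining monotonic models: a new Shapley value. Manuscript, n.d.
- A. Belahcen and S. Mussard. Aumann-SHAP: The geometry of counterfactual interaction explanations in machine learning. arXiv:2603.14014, 2026.
- D. Chen. Can I trust the explanations? Investigating explainable machine learning methods for monotonic models. arXiv:2309.13246, 2023.
- D. Chen and W. Ye. How to address monotonicity for model risk management? *ICML*, 2023.
- M. Dehn. Über Zerlegung von Rechtecken in Rechtecke. *Math. Ann.*, 57, 1903.
- G. A. Dirac. Minimally 2-connected graphs. *J. Reine Angew. Math.*, 228, 1967.
- U. Faigle and W. Kern. The Shapley value for cooperative games under precedence constraints. *Int. J. Game Theory*, 21, 1992.
- M. Goresky, R. Kottwitz, and R. MacPherson. Equivariant cohomology, Koszul duality, and the localization theorem. *Invent. Math.*, 131, 1998.
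- M. Gupta et al. Multidimensional shape constraints. *ICML*, 2020.
- K. Lee, Z. Liu, W. Tang, and Y. Zhang. Priority-aware Shapley value. arXiv:2602.09326, 2026.
- W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20, 1949.
- H. Moulin. On additive methods to share joint costs. *Japanese Econ. Rev.*, 46, 1995.
- H. Moulin and R. Vohra. Characterization of additive cost sharing methods. *Econ. Lett.*, 80, 2003.
- M. D. Plummer. On minimal blocks. *Trans. Amer. Math. Soc.*, 134, 1968.
- Y. Sprumont. On the discrete version of the Aumann–Shapley cost-sharing method. *Econometrica*, 73, 2005.
- M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.
- G. Uribarri and A. Matakos. The price of exact Shapley values. arXiv:2612.00325, 2026.
- Y. Wang. The additivity and dummy axioms in the discrete cost sharing model. *Econ. Lett.*, 64, 1999.

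## A APPENDIX

### A.1 BLOCKS AND CERTIFICATES

*Proof of Lemma 3.2.* A path with both ends in a block stays in that block. A descending path from a feature of the block to $0$ passes through $r$. Hence $r$ is the least element of the block, and saturated chains between its elements stay inside it. This proves the first claim.

Every feature of the block therefore has a lower neighbor in it. A run thus has no local minimum, so it first ascends and then descends, with either part possibly empty. It has fewer than $2h$ features, which gives $b\le2h\beta$. □

*Proof of Lemma 4.2.* A certificate defines a linear method, which is complete by (2). By (1), $p_u(f)-p_v(f)$ is a nonnegative combination of differences $f(\mathbf y+\mathbf e_u)-f(\mathbf y+\mathbf e_v)$. Summing along saturated chains proves average monotonicity. If these differences vanish for a comparable pair, $P$-monotonicity makes them vanish on every edge of a saturated chain between the pair. This proves Dummy(b) and Symmetry(b).

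Conversely, take an algorithm for a fair method. Let $\ell$ be a linear model whose coefficients strictly increase along $P\cup\{0\}$, with coefficient zero at the root. For bounded Lipschitz $g$, the model $C\ell+g$ is $P$-monotonic when $C$ is large. Linearity therefore extends the method to a linear, complete method on such $g$.

Let $Y$ be the set queried on input $\ell$. If $g$ vanishes on $Y$, the algorithm cannot distinguish $\ell$ from $\ell+g/C$, so $A(g)=0$. It follows that
$$p_v(g)=\sum_{\mathbf y\in Y}c_v(\mathbf y)g(\mathbf y)$$
for some coefficients $c_v$. The corresponding polynomials satisfy (2).

Let $u$ cover $v$. Some linear extension of $P\cup\{0\}$ places $u$ immediately after $v$. Merging their ranks gives a linear model $\ell'$ with equal coefficients at $u,v$ and a strict increase along every other edge. Dummy(b) or Symmetry(b) gives $p_u(\ell')=p_v(\ell')$.

If a bounded Lipschitz $g$ is nondecreasing in direction $\mathbf e_u-\mathbf e_v$, then $C\ell'+g$ is $P$-monotonic for large $C$. Hence $p_u(g)\ge p_v(g)$. Apply this to indicators of lattice lines in that direction, their negatives, and indicators of upper half-lines. On each line, $c_u-c_v$ has sum zero and nonnegative upper partial sums. Summation by parts gives (1). □

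### A.2 PROOFS FOR THE CONSTRUCTIONS

*Proof of Lemma 4.4.* We have $0\le y_v\le\lceil tX_v\rceil\le X_v$. With $z_{m+1}=1$, each $D_k$ is $z_{k+1}-z_k$ times a monomial. Periodicity gives $\sum_kD_k=0$. Thus (1) holds on every edge, including the edge from $m$ to $0$.

The function $F(t)=\int_0^1z^{\mathbf y(t,U)}dU$ is continuous and piecewise linear. The $k$th jump moves left at speed $L_k$, so $F'=\sum_kL_kD_k$ almost everywhere. Therefore
$$\sum_vX_vp_v=\int_0^1\sum_kL_kD_k\,dt=F(1)-F(0)=z^{\mathbf X}-1.$$

For small $t>0$, the jumps cut the circle into $m+1$ arcs. Each pair of jumps crosses at most $L_0-1$ times for $0<t<1$. A crossing of $d$ jumps creates $d-1\le\binom d2$ new arcs. The number of monomials is thus at most $m+1+\binom{m+1}2(L_0-1)\le m^2L_0$. □

*Proof of Lemma 4.5.* The bridge formula is clearly a certificate. For (4), condition (1) follows from
$$\frac{z_u-1}{1-t+tz_u}-\frac{z_v-1}{1-t+tz_v}=\frac{z_u-z_v}{(1-t+tz_u)(1-t+tz_v)}.$$
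Condition (2) follows by differentiating the product in $t$.

Each block certificate has degree at most the sum of the loads of the block's features. When a block with $r\ne0$ is processed, $y_r$ is at least this sum, so (5) is a polynomial. Every edge lies in one block, and the substitution preserves (1). Finally,
$$\sum_vx_vp_v=\sum_{\text{blocks}}\ \sum_{v\ne r}X_v(p_v-p_r).$$
Each block contributes the new $z^{\mathbf y}$ minus the old one. The sum telescopes to $z^{\mathbf x}-1$. □

*Proof of Theorem 3.5.* The loads of a block's features sum to at most $N$, and the block sizes sum to $n$. Cycles contribute at most $n^2N$ monomials in total. Every other block contributes at most $(N+1)^b$. In a tree, only the $n+1$ successive values of $\mathbf y$ occur. □

### A.3 PROOFS FOR THE OBSTRUCTIONS

We use *contraction*. If all variables on a connected vertex set are given a common value, (1) makes their polynomials equal. If the set contains the root, the value is $1$ and the polynomials vanish. These substitutions preserve (1) and (2) and cannot increase the size. They cause no cancellation in any $\nu_{uv}$, because its coefficients are nonnegative.

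We also use *flows*. Suppose that $\sum_i(w_i-1)\mu_i=w^{\mathbf X}-1$ with nonnegative polynomials $\mu_i$. Place the coefficient of $w^{\mathbf y}$ in $\mu_i$ on the arc $\mathbf y\to\mathbf y+\mathbf e_i$. The identity says that this is a unit flow from $\mathbf 0$ to $\mathbf X$. The network is acyclic, so every arc with positive flow lies on a path of such arcs from $\mathbf 0$ to $\mathbf X$.

*Proof of Lemma 5.1.* Contract $G-B$ to the root. Then $p_v=(z_v-1)\mu_v$ with $\mu_v$ nonnegative. By (2) we have a flow to $\mathbf 1$, so $\mu_v$ is multilinear and free of $z_v$.

Fix a spanning tree of $B$. For $\mathbf y\in\{0,1\}^B$ and $v\in B$, let $\omega(\mathbf y,v)$ label each tree edge by the value of $\mathbf y$ at its end farther from $v$. For fixed $v$, these labelings correspond bijectively to the vectors with $y_v=0$. We may therefore regard the coefficients of $\mu_v$ as a function of labelings. Contracting a tree edge $uv$ shows that $\mu_u$ and $\mu_v$ give the same function. Hence all vertices share one function $\mu$, and for $\mathbf y\ne\mathbf 1$ conservation of flow reads
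$$\sum_{v:\,y_v=0}\mu(\omega(\mathbf y,v))=\sum_{v:\,y_v=1}\mu(\omega(\mathbf y,v))+\mathbb 1[\mathbf y=\mathbf 0].\tag{6}$$

These equations determine $\mu$. Root the tree at some $\rho\in B$. We use induction first on the number of ones in a labeling, and then on the total depth of its zeros. Given $\omega$, choose $\mathbf y$ with $y_\rho=0$ and $\omega(\mathbf y,\rho)=\omega$. The labelings on the right of (6) have fewer ones than $\omega$.

Consider another $v$ with $y_v=0$. Its labeling differs from $\omega$ only on the path from $\rho$ to $v$. Let the zeros of $\mathbf y$ on that path have depths $0=d_0<\dots<d_j$. Then $\omega$ has zeros on the path's edges numbered $d_1,\dots,d_j$, while $\omega(\mathbf y,v)$ has them on $d_0+1,\dots,d_{j-1}+1$. So $\omega(\mathbf y,v)$ either equals $\omega$ or has smaller total depth of zeros. Thus (6) determines $\mu(\omega)$.

The contracted certificate must therefore be (4) with unit counts. This is the Shapley value, which contains all $2^{|B|}$ multilinear monomials. □

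*Proof of Lemma 5.2.* First, $\nu_{uv}$ is free of $z_v$ for every feature $v$. Indeed, contracting the connected graph $G-v$ gives $p_v=z_v-1$, and so turns $\nu_{uv}$ into $1$ without cancellation.

Assume $k\ge1$ and contract $G-B$ to the root. Let $a_1,\dots,a_s$ be the vertices of $B$ adjacent to the root, in path order. Write $p_{a_j}=(z_{a_j}-1)\mu_j$. Give the vertices of $B$ increasing real positions, with $a_j$ at position $j$.

Call $S\subset B$ *sparse* if its positions differ pairwise by more than one. Call $(S,j)$ *active* if $z^S=\prod_{v\in S}z_v$ occurs in $\mu_j$. In that case $a_j\notin S$, and $z^{S\cup\{a_j\}}$ occurs in $p_{a_j}$.

*Claim 1. If $S$ is sparse and $z^S$ occurs in the certificate, then some $(S,j)$ is active.*

Let $c_v$ be the coefficient of $z^S$ in $p_v$. Since $S\ne B$, (2) gives $\sum_vc_v\le0$. Hence some $c_v$ is negative.

For a path edge $uv$, the polynomial $\nu_{uv}$ is free of $z_u$ and $z_v$. So (1) gives $c_u=c_v$ if both ends lie outside $S$, and $c_u\ge c_v$ if $u\in S$ and $v\notin S$. Every element of $S$ has a path neighbor outside $S$. It follows that $c$ is negative throughout some component of the path $B-S$. By sparsity, and because both ends of $B$ are among the $a_j$, this component contains some $a_j$. The coefficient of $z^S$ in $\mu_j$ is $-c_{a_j}>0$.

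*Claim 2. If $S$ is sparse and $(S,j)$ is active, then for every $j'$ there is an active $(S',j')$, where $S'$ arises by moving each element of $S$ a distance of at most one.*

Suppose $j'>j$, the other direction being symmetric. Contracting the segment from $a_j$ to $a_{j+1}$ identifies $\mu_j$ and $\mu_{j+1}$. Hence $\mu_{j+1}$ has a monomial that agrees with $z^S$ outside the segment and has the same total degree on it. This degree is at most one, so at most one element has moved, within the segment. It has not moved to $a_{j+1}$, because $\mu_{j+1}$ is free of that variable. Thus it takes no part in later segments, each of which still holds at most one element. Repeating the step proves the claim.

Now fix $T\subset\{1,\dots,k\}$. Start with $S=\emptyset$, whose monomial occurs by (2). For each $i\in T$ in turn, apply Claim 1, apply Claim 2 with $j'=(2k+2)i$, and add $a_{j'}$ to the set. The new monomial again occurs in the certificate.

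Each element moves a total distance of at most $k-1$ after it is added. The sets therefore remain sparse, and the final set determines $T$. This produces $2^k$ distinct monomials. □

*Proof of Lemma 5.3.* Let the paths be $R_1,\dots,R_q$, and choose an edge $e_i$ joining $R_i$ to $H$ at one of its ends. Contract $H$ to the root and give all of $R_i$ the variable $w_i$. Let $\mu_i$ be the resulting value of $\nu_{e_i}$. With $X_i=|R_i|$, equation (2) becomes the flow identity
$$\sum_iX_i(w_i-1)\mu_i=w^{\mathbf X}-1.$$

We claim that
$$\mu_i=\mu_j\quad\text{when }w_i=w_j=1.\tag{7}$$
The subgraph formed by $H$ and the two attached paths is 2-connected, so it has a cycle $C$ through $e_i$ and $e_j$. Summing (1) around $C$ gives $\sum_{uv\in C}(z_u-z_v)\nu_{uv}=0$. Differentiate in the variable of one feature of $C$, and then set all variables on $C$ to $1$. This shows that the two cycle edges at that feature have equal $\nu$ after the substitution. Hence all edges of $C$ do, which proves (7).

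Call $S\subset\{1,\dots,q\}$ *open* if some arc $\mathbf y\to\mathbf y+\mathbf e_j$ carries flow, where $\operatorname{supp}\mathbf y=S$ and $j\notin S$. Then $w^{\mathbf y}$ has a negative coefficient in $(w_j-1)\mu_j$. So $Q$ is at least the number of open sets. The empty set is open.

Let $S$ be open through $\mathbf y$ and $j$, let $|S|+2<q$, and take any $i\notin S$. By (7), some arc $\mathbf y'\to\mathbf y'+\mathbf e_i$ carries flow, where $\mathbf y'$ agrees with $\mathbf y$ outside $\{i,j\}$. Follow the flow from $\mathbf y'+\mathbf e_i$ until the support is about to grow. This gives an open set $S'$ with
$$S\cup\{i\}\subset S'\subset S\cup\{i,j\}.$$

Put $d=\lfloor q/4\rfloor$, which we may assume is positive. By repetition, every set of $d$ indices lies in an open set with at most $2d$ elements. Consequently
$$Q\ge\binom qd\Big/\binom{2d}d\ge\Big(\frac q{2d}\Big)^d\ge2^d.\qquad\square$$

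### A.4 PROOFS OF THE MAIN LOWER BOUNDS

We use a theorem of Dirac (1967) and Plummer (1968): in an edge-minimal 2-connected graph, every cycle contains a vertex of degree two.

*Proof of Theorem 3.4.* Let $G$ be the diagram, let $Q=Q(P,\mathbf 1)\ge2$, and put $k=\lfloor\log_2Q\rfloor+1$. Since $Q<2^k$, every family of ears as in Lemma 5.3 has fewer than $4k$ members.

*Step 1: covering by few paths.* Take an edge-minimal 2-connected spanning subgraph $H$ of $G$. If $H$ is not a cycle, suppress its vertices of degree two. This gives a loopless multigraph $H'$ of minimum degree at least three, whose edges we call *threads*. Take an edge-minimal 2-connected spanning subgraph $H''$ of $H'$, meaning two parallel edges if $H'$ has only two vertices. Let $d$ be the number of omitted threads.

Each omitted thread has an interior vertex, since otherwise it would be a removable edge of $H$. Restore the thread containing the root in its interior, if there is one and it was omitted. The interiors of the other omitted threads are then ears. Hence $d\le4k$.

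Let $H''$ have $n_2$ vertices of degree two and $n_3$ other vertices. Each of the former meets an omitted thread, so $n_2\le2d$. The latter induce a forest by the Dirac–Plummer theorem. Counting their degrees gives $3n_3\le2n_3+2n_2$, and therefore
$$|E(H'')|\le n_3+2n_2\le4n_2\le8d.$$
So $H'$ has at most $36k$ threads and at most $24k$ vertices.

Deleting the root and the vertices of $H'$ from $H$ leaves at most $36k+1$ paths. If $H$ is a cycle, deleting only the root leaves one path.

*Step 2: removing chords.* Call a subpath of one of these paths a *shortcut* if it has at least three vertices and its ends are adjacent in $G$. Given vertex-disjoint shortcuts, replace each in $H$ by the edge joining its ends. The result is 2-connected and contains the root, and the removed interiors are ears. Thus there are fewer than $4k$ disjoint shortcuts.

For intervals on paths, the largest number of disjoint intervals equals the least number of vertices meeting all of them. So fewer than $4k$ vertices meet every shortcut. Delete these as well. We have now deleted at most $28k$ vertices, and at most $40k$ paths remain, each induced in $G$.

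*Step 3: counting.* Each remaining path $B$ consists of vertices of degree two in $H$. Hence $G-B$ is connected and both ends of $B$ have neighbors outside it. Since $B$ is induced, each of its vertices of degree at least three in $G$ also has a neighbor outside it. By Lemma 5.2 there are fewer than $2k(k+1)$ such vertices. They cut $B$ into at most $2k(k+1)$ pieces.

Every run of $G$ contains one of these pieces or a deleted vertex. Therefore
$$\beta\le28k+40k\cdot4k(k+1)\le348k^3.$$
As $k\le2\log_2Q$, we obtain $\log_2Q\ge\beta^{1/3}/15$.

*Step 4: hereditary classes.* By Lemma 3.2, the class contains orders with 2-connected diagrams and arbitrarily large $\beta$. Suppose such a diagram has a run with at least four features. A run has at most one peak, so it contains adjacent features $a\prec v$, neither of which is a peak. Let $w$ be the unique upper cover of $v$.

The only upper cover of $a$ is $v$. Deleting the feature $v$ therefore replaces the path $a,v,w$ by the edge $aw$ and changes nothing else. This preserves 2-connectivity and $\beta$. Repeat until every run has at most three features. The resulting order lies in the class and satisfies $\beta\le n\le3\beta$. Its cost is at least $2^{(n/3)^{1/3}/15}\ge2^{n^{1/3}/22}$. □

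*Proof of Theorem 3.3.* Bounded block size gives tractability by Theorem 3.5, since $n\le N$. If block sizes are unbounded and the height is bounded, Lemma 3.2 shows that reduced sizes are unbounded. Theorem 3.4 then applies. □

### A.5 REAL FEATURES

*Proof of Theorem 3.6.* For a tree, formula (5) reads
$$p_v(f)=p_r(f)+\frac{f(\mathbf y+X_v(\mathbf e_v-\mathbf e_r))-f(\mathbf y)}{X_v}.$$
The verification of the axioms is unchanged for real loads.

Otherwise, fix a 2-connected block $K$ with root $r$, and two of its features $i,j$. The loads $X_i$ and $X_j$ are sums over disjoint nonempty sets of coordinates, so $X_i/X_j$ is irrational for almost every $\mathbf x$. For such $\mathbf x$, choose a $\mathbb Q$-linear map $\theta:\mathbb R\to\mathbb R$ with $\theta(X_i)=1$ and $\theta(X_j)=0$.

Suppose a fair method is computed with finitely many evaluations. Repeat the proof of Lemma 4.2, replacing indicators of lines by bounded Lipschitz functions that are constant in the same direction and separate the finitely many relevant lines. We obtain finitely supported coefficients $c_v$ that satisfy completeness. For every edge $uv$, the difference $c_u-c_v$ sums to zero on each line parallel to $\mathbf e_u-\mathbf e_v$. These finite identities can be applied to arbitrary functions.

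For each feature $w$ of $K$, let $g_w(\mathbf y)$ be $\theta$ applied to the load of $w$ at $\mathbf y$. For each vertex $v$, define the vector $\mathbf m_v=\big(\sum_{\mathbf y}c_v(\mathbf y)g_w(\mathbf y)\big)_w$.

Moving along an edge outside $K$ changes none of these loads, so $\mathbf m$ is equal at the ends of that edge. In particular, $\mathbf m_r=\mathbf 0$. Moving along an edge $uv$ between features of $K$ preserves $g_u+g_v$ and every other $g_w$. Moving along an edge $ur$ of $K$ changes only $g_u$. With $\mathbf e_r=\mathbf 0$ in these coordinates, every edge of $K$ thus satisfies
$$\mathbf m_u-\mathbf m_v=\tau_{uv}(\mathbf e_u-\mathbf e_v)$$
for some scalar $\tau_{uv}$.

Summing around a cycle shows that these scalars agree on that cycle. Any two edges of $K$ lie on a common cycle, so they all equal one number $\tau$, and $\mathbf m_v=\tau\mathbf e_v$ on $K$. Completeness applied to $g_w$ now gives $\tau X_w=\theta(X_w)$. Taking $w=j$ gives $\tau=0$, while $w=i$ gives $\tau X_i=1$. This is a contradiction. □
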